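# A Short Proof of the Optimal Cutoff Rule for Differentially Private Recommendation of Network Goods

Claude

*Autonomous unpublished manuscript*

He and Mu studied a designer who recommends a network good under incentive compatibility and $\epsilon$-differential privacy. In their model, early adoptions are independent with a common probability, the benefit of the good increases with the number of adopting neighbors, and the cost is at least the prior expected benefit. They found the largest cost at which an agent can be given a non-trivial recommendation, and showed that up to this cost a noisy cutoff rule is optimal. We give a short, self-contained proof of both results under the same assumptions. It rests on one classical single-crossing inequality, which we apply to the difference between an arbitrary private rule and the cutoff rule.

Additional Key Words and Phrases: differential privacy; recommender system; geometric mechanism; single crossing

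## 1. INTRODUCTION

A platform that knows which of a user's friends have adopted a product can tell her whether it is worth buying. Good advice, however, leaks information about the friends. Noise limits the leak, but too much noise makes the advice not worth following.

He and Mu solved a model of this trade-off exactly [He and Mu 2014]. Their main theorem has two parts:

1. A private recommendation that the agent will follow can be sent with positive probability exactly when the cost of adoption is at most an explicit bound $\bar c$ (their Proposition 5.1).
2. In that case the best system has a cutoff $\bar k$, located by the sign change of an explicit function $f$. The recommendation probability approaches $0$ geometrically below the cutoff and $1$ geometrically above it (their Proposition 5.4).

The known arguments first reduce all private rules to a structured family and then optimize within the family. Since the answer is explicit, it is natural to ask whether it can be verified directly.

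### 1.1. Our Contributions

We give such a verification, in He and Mu's model and under their Non-Trivial Cost assumption (Section 3). The only tool is Lemma 5.1, whose proof takes three lines. It bounds the payoff of a vector by a multiple of $f(j)$ whenever the vector satisfies certain one-step inequalities on each side of $j$.

Applied to a private rule, the lemma gives the bound $\bar c$. Applied to a geometric profile, it shows that $f$ changes sign only once. The main observation is that it also applies to *a private rule minus the cutoff rule*, and does so at both $j=\bar k-1$ and $j=\bar k$. Since $f$ changes sign between these points, one of the two bounds is at most zero. This proves optimality.

The theorem is He and Mu's, and the inequality behind the lemma is classical. Our contribution is this way of using it. We do not revisit their comparative statics (their Propositions 5.3 and 5.5).

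## 2. BACKGROUND AND RELATED WORK

### 2.1. Differential Privacy and the Geometric Mechanism

Differential privacy bounds the effect of one record on the distribution of an output [Dwork et al. 2006]. For a count, the geometric mechanism achieves it by adding two-sided geometric noise. Ghosh et al. proved that, after post-processing, this mechanism is optimal among count-based mechanisms for every Bayesian user whose loss increases with the error [Ghosh et al. 2012]. Their proof analyzes the vertices of a linear program. We borrow their mechanism to describe the cutoff rule.

Schmutte and Yoder proved that the geometric mechanism is optimal in monotone decision problems with exchangeable binary data [Schmutte and Yoder 2022]. Their result covers many actions and is more general than the one treated here. It goes through the polyhedron of private posteriors and an order on information structures that compares concentration around a peak. Our lemma also compares a vector with a peaked geometric profile, but the vector may have entries of both signs.

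### 2.2. Optimal Binary Mechanisms

He and Mu start from a maximizer. They perturb it to show that it is monotone, argue that a privacy constraint binds at every step, and push the remaining parameter to an endpoint. They then study $f$ through a recurrence.

The shortest earlier route that we know adapts the private Neyman–Pearson lemma of Awan and Slavković [Awan and Slavković 2018]. It uses the continuous family of rules that rise as steeply as privacy allows, which also appears in [D'Oliveira et al. 2021]. To obtain He and Mu's theorem in this way, one would:

1. construct the steepest rule that agrees with a given rule at the break-even count;
2. show by induction in both directions that it does at least as well;
3. write it as a mixture of neighboring cutoff rules, treating the boundary cases separately;
4. compare the cutoff rules with one another, using the sign pattern of $f$.

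Our proof needs none of the first three steps, and it never compares two cutoff rules. The inequality that gives the sign pattern of $f$ already proves optimality against every rule.

### 2.3. Single Crossing

To bound a sum whose weights change sign once, one can freeze a monotone factor at the crossing point. This device is standard in the theory of monotone likelihood ratios [Karlin and Rubin 1956; Karlin 1968; Athey 2002], and Lemma 5.1 is an instance of it. The reduction from profiles to counts in Section 5 is also known [He and Mu 2014; Awan and Slavković 2018]. We prove both, so the argument depends on no outside result.

## 3. MODEL

We recall the model of [He and Mu 2014]. Agents occupy the nodes of a finite graph with no isolated nodes. Fix $0<p<1$, $\epsilon>0$, a cost $c>0$, and a non-decreasing function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$.

STAGE I: INITIAL ADOPTION. The statuses $\theta_v\in\{0,1\}$ are independent, and each equals $1$ with probability $p$. An agent sees only her own status. For a node $v$ of degree $d$, let $K$ be the number of her neighbors who adopt. Then $K=k$ with probability $p^d_k=\binom dk p^k(1-p)^{d-k}$.

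STAGE II: RECOMMENDATION. A publicly known randomized map $\mathcal A$ gives each node a signal $\mathcal A^v(\theta)\in\{0,1\}$, where $1$ is a recommendation. A node with $\theta_v=0$ earns $\phi(K/d)-c$ if she now adopts, and $0$ otherwise. She adopts when her expected payoff, given her signal, is non-negative.

(OBJECTIVE) Social welfare (**SW**) is the expected sum of the Stage II payoffs.

(CONSTRAINT 1) Incentive compatibility (**IC**) requires that, given $\theta_v=0$, the expected value of $\phi(K/d)-c$ be at least $0$ after signal $1$ and at most $0$ after signal $0$. A signal of probability zero imposes no condition.

(CONSTRAINT 2) Differential privacy (**DP**) requires that, for $\chi\in\{0,1\}$ and profiles $\theta,\theta'$ that differ in one coordinate,
$$\Pr[\mathcal A^v(\theta)=\chi]\le e^{\epsilon}\Pr[\mathcal A^v(\theta')=\chi].$$

A system is **feasible** if both constraints hold at every node. It is **non-trivial at $v$** if it recommends to $v$ with positive probability given $\theta_v=0$. Following He and Mu, we assume at every node that
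$$c\ \ge\ \sum_{k=0}^d\phi(k/d)\,p^d_k. \tag{Non-Trivial Cost}$$
(Their display has the misprint $\phi(d/k)$.) Under this assumption the system that never recommends is feasible, so their existence result concerns non-trivial systems.

## 4. A TOY EXAMPLE

The whole argument is visible in He and Mu's two-agent example, where $d=1$, $e^\epsilon=2$, $p=0.2$ and $c=0.25$. Let $l_k$ be the probability of a recommendation when $K=k$. An agent who follows the advice expects
$$\pi(l)=-0.2\,l_0+0.15\,l_1.$$
Privacy implies $l_0\ge l_1/2$ and $1-l_1\ge(1-l_0)/2$. Both hold with equality at $g=(1/3,2/3)$. Hence the difference $x=l-g$ satisfies $x_0\ge x_1/2$ and $x_1\le x_0/2$. Using these one at a time to eliminate $x_0$ gives
$$\pi(x)\le 0.05\,x_1\qquad\text{and}\qquad \pi(x)\le-0.25\,x_1.$$
Whatever the sign of $x_1$, one of the two bounds is at most zero. So $\pi(l)\le\pi(g)$.

## 5. THEORETICAL RESULTS

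The assumptions of Section 3 are in force. Fix a node $v$ of degree $d$. For $x=(x_0,\dots,x_d)\in\mathbb R^{d+1}$ and an integer $j$, write
$$q=e^{-\epsilon},\qquad w_k=\big(\phi(k/d)-c\big)p^d_k,\qquad \pi(x)=\sum_{k=0}^d w_kx_k,\qquad f(j)=\sum_{k=0}^d w_k\,q^{|k-j|}.$$
Let $s$ be the first index with $w_s\ge0$, or $s=d$ if there is none. Since $\phi$ is non-decreasing and $w_0<0$,
$$s\ge1,\qquad w_k<0\ \text{ for }k<s,\qquad w_k\ge0\ \text{ for }k>s. \tag{1}$$
Non-Trivial Cost says that $\pi(\mathbf 1)\le0$, where $\mathbf 1=(1,\dots,1)$.

**From profiles to counts.** Call $l\in[0,1]^{d+1}$ *admissible* if, for $0\le k<d$,
$$l_k\ge q\,l_{k+1}, \tag{DP1}$$
$$1-l_{k+1}\ge q\,(1-l_k). \tag{DP2}$$
If $\mathcal A$ satisfies **DP** at $v$, then the vector $l_k=\Pr[\mathcal A^v=1\mid\theta_v=0,\ K=k]$ is admissible. To see this, set $\theta_v=0$, draw the statuses of the non-neighbors from the prior, and order the neighbors uniformly at random. Let $\theta^{(k)}$ be the profile in which exactly the first $k$ neighbors adopt. It has the law of $\theta$ given $\theta_v=0$ and $K=k$, and it differs from $\theta^{(k+1)}$ in one coordinate. Averaging **DP** over this pair gives (DP1) and (DP2).

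By Bayes' rule, **IC** at $v$ says that $\pi(l)\ge0$ and $\pi(\mathbf 1)-\pi(l)\le0$. The first inequality implies the second, because $\pi(\mathbf 1)\le 0$. Thus **IC** is equivalent to $\pi(l)\ge0$. When it holds, $v$ contributes $(1-p)\pi(l)$ to **SW**, since adopting when indifferent adds nothing.

**Cutoff rules.** Let $Z$ be independent of $\theta$, with $\Pr[Z=z]=\frac{1-q}{1+q}q^{|z|}$ for integers $z$. The *cutoff rule at $m$* recommends when $K+Z\ge m$. It satisfies **DP**, because a unit change in $K$ changes each point mass of $K+Z$ by a factor of at most $e^\epsilon$. For integers $t\ge0$ we have $\Pr[Z\ge t]=\Pr[Z\le-t]=q^t/(1+q)$. So the rule's vector $g$ is given by
$$g_k=\frac{q^{m-k}}{1+q}\quad(k\le m),\qquad\qquad 1-g_k=\frac{q^{k-m+1}}{1+q}\quad(k\ge m-1). \tag{2}$$
In particular, $g$ satisfies (DP1) with equality for $k\le m-1$, and (DP2) with equality for $k\ge m-1$.

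Everything else follows from the next inequality.

LEMMA 5.1. *Let $0\le j\le d$, and let $x\in\mathbb R^{d+1}$ satisfy*
$$x_k\ge q\,x_{k+1}\quad(0\le k<j),\qquad\qquad x_{k+1}\le q\,x_k\quad(j\le k<d).$$
*Then $\pi(x)\le q^{-|s-j|}\,x_s\,f(j)$.*

PROOF. The hypothesis says that $r_k=x_k/q^{|k-j|}$ is non-increasing in $k$. By (1), $w_kr_k\le w_kr_s$ for every $k$. Multiply by $q^{|k-j|}$ and sum to get $\pi(x)\le r_sf(j)$. □

We first determine when a recommendation can be made at all.

PROPOSITION 5.2 (He and Mu's Proposition 5.1). *Under Non-Trivial Cost, a system that is non-trivial at $v$ and satisfies **IC** and **DP** at $v$ exists if and only if $c\le\bar c(d,\epsilon,p)$, where*
$$\bar c(d,\epsilon,p)=\frac1{(1-p+pe^\epsilon)^d}\sum_{k=0}^d\phi(k/d)\binom dk(pe^\epsilon)^k(1-p)^{d-k}.$$

PROOF. By the binomial theorem,
$$f(d)=q^d(1-p+pe^\epsilon)^d\,(\bar c-c). \tag{3}$$

(Sufficiency): If $c\le\bar c$, use the cutoff rule at $d$. By (2) and (3), $\pi(g)=f(d)/(1+q)\ge0$, so **IC** holds.

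(Necessity): By (DP1), Lemma 5.1 applies to any admissible $l$ with $j=d$, and gives
$$\pi(l)\le q^{s-d}\,l_s\,f(d). \tag{4}$$
Under **DP**, a recommendation that has positive probability at one profile has positive probability at every profile. So a non-trivial system has $l_s>0$. Then **IC** and (4) force $f(d)\ge0$, which means $c\le\bar c$. □

Next we identify the best rule.

PROPOSITION 5.3 (He and Mu's Proposition 5.4). *Under Non-Trivial Cost, consider maximizing $\pi(l)$ over admissible $l$.*

*i) If $c\le\bar c(d,\epsilon,p)$, exactly one $\bar k\in\{0,\dots,d\}$ satisfies*
$$f(\bar k)\ \ge\ 0\ >\ f(\bar k-1), \tag{5}$$
*and the maximum is attained by the cutoff rule at $\bar k$, whose vector is*
$$g_k=\begin{cases}\dfrac{e^\epsilon}{e^\epsilon+1}\,e^{\epsilon(k-\bar k)}, & k\le\bar k,\\[2ex] 1-\dfrac1{e^\epsilon+1}\,e^{\epsilon(\bar k-k)}, & k>\bar k.\end{cases}$$

*ii) If $c>\bar c(d,\epsilon,p)$, then $\pi(l)\le0$ for every admissible $l$, so $l=0$ is optimal.*

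PROOF. Part ii) is immediate from (3) and (4). For part i), note that the displayed vector is (2) with $m=\bar k$.

(The cutoff): We have $f(d)\ge0$ by (3). By Non-Trivial Cost and (1),
$$f(0)\le f(0)-q^s\pi(\mathbf 1)=\sum_{k=0}^d w_k(q^k-q^s)<0.$$
So the first $\bar k\ge 0$ with $f(\bar k)\ge0$ lies in $\{1,\dots,d\}$ and satisfies (5). For $\bar k<j\le d$, the vector $x_k=q^{|k-\bar k|}$ meets the hypothesis of Lemma 5.1 at $j$. It has $x_s>0$ and $\pi(x)=f(\bar k)\ge0$, so $f(j)\ge0$. Hence no other index satisfies (5).

(Optimality): Let $l$ be admissible and put $x=l-g$. Subtracting the equalities that $g$ satisfies from (DP1) and (DP2) gives
$$x_k\ge q\,x_{k+1}\quad(0\le k\le\bar k-1),\qquad\qquad x_{k+1}\le q\,x_k\quad(\bar k-1\le k<d).$$
Thus Lemma 5.1 applies to $x$ with $j=\bar k$ and also with $j=\bar k-1$. Take $j=\bar k$ if $x_s\le0$, and $j=\bar k-1$ if $x_s>0$. In both cases $x_sf(j)\le0$ by (5). Therefore $\pi(l)-\pi(g)=\pi(x)\le0$. □

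The statement for the whole network follows node by node.

COROLLARY 5.4. *Assume Non-Trivial Cost at every node. A feasible system that is non-trivial at every node exists if and only if $c\le\min_v\bar c(d(v),\epsilon,p)$. Among all feasible systems, **SW** is maximized by using the cutoff rule of Proposition 5.3 at each node with $c\le\bar c(d(v),\epsilon,p)$ and never recommending to the other nodes.*

PROOF. Each constraint involves the signal of a single node, so the first claim follows from Proposition 5.2. The system in the second claim satisfies **DP**. At each node its vector maximizes $\pi$ over admissible vectors, which include $0$, so **IC** holds as well. Any feasible system has an admissible vector $l$ at each node, and that node contributes $(1-p)\pi(l)$ to **SW**. No feasible system can therefore do better. □

He and Mu remark that without Non-Trivial Cost the optimum may be to recommend always. The lemma settles this case too. The proof of Proposition 5.3 used that assumption only to show $f(0)<0$. If instead $f(0)\ge0$, then by (DP2) the lemma applies to $x=l-\mathbf 1$ with $j=0$, and $x_s\le0$ gives $\pi(l)\le\pi(\mathbf 1)$. So for any $c>0$ the optimal rule always recommends if $f(0)\ge0$, never recommends if $f(d)<0$, and otherwise uses the cutoff (5). In each case it does at least as well as both $0$ and $\mathbf 1$, which is exactly the two halves of **IC**.
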